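\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Necessary and Sufficient Condition for Robust Stability of Reset-Integral Sliding Mode Control for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a known linear plant driven by a reset controller (RC) with closed conic reset conditions and a boundary-layer integral sliding-mode controller (ISMC). The existing stability theorem for this architecture assumes a quadratic Lyapunov function, a dwell time and a rate-limited matched disturbance. We replace these hypotheses by one condition on the unperturbed reset loop. It is necessary and sufficient for an input-to-state stability (ISS) estimate that is uniform in the layer width, includes measurement noise and triggering errors, and covers all measurable disturbances dominated by the switching gain. With a leakage term, it is equivalent to ISS for all bounded inputs. No dwell time is needed if the resets contract a block of controller states and use no logic variable. With a dwell time, exact measurements and a dominant matched disturbance, we also determine the asymptotics of the least uniform ultimate bound as the layer shrinks. Finally, for minimum-phase plants with fewer inputs than states, an output-feedback version attains the optimal order of error under small noise and small unmatched disturbances.
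\end{abstract}

\section{Introduction}
\label{sec:intro}
A reset controller is a linear controller whose state jumps when a triggering condition is met \cite{Beker,NZT08}. Integral sliding-mode control (ISMC) adds to a given controller a bounded term that cancels matched disturbances \cite{Utkin}. This term is usually made continuous by a boundary layer \cite{Slotine}.

Zhang and Freidovich \cite[Theorem~1]{ZF} proved ultimate boundedness of the combined RC-ISMC system, and ISS for disturbances dominated by the switching gain. They assume a quadratic Lyapunov function for the reset loop, a positive dwell time, a Lipschitz matched disturbance, one input, one reset state and exact state measurements. They name tighter bounds, more reset states, wider disturbance classes and output feedback as open directions.

For the reset loop alone, the closest result is due to Ne\v{s}i\'c, Teel and Zaccarian \cite{NTZ11}: under time regularization, asymptotic stability is equivalent to exponential ISS. Related results hold for homogeneous hybrid systems \cite{GT10,NTVZ13}. These require decay along purely discrete solutions as well. Without a dwell time, they therefore exclude every loop whose jump set contains a nonzero fixed point of the reset map, which is the usual situation.

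Two difficulties must be overcome. First, without a dwell time, small triggering errors can produce arbitrarily fast resets, whose limit is not a solution of the reset system. Second, without a rate bound, the cancellation error of a boundary-layer controller is not small. Only its integral is small, and removing that integral by a change of variables displaces the reset condition. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a necessary and sufficient condition for an ISS estimate that is uniform in the layer width, with noise and triggering errors among the inputs. With a dwell time, the reset matrix is arbitrary. Without one, we treat resets that contract a block of states, and we identify exactly the limit motions that must be stable.
\item Theorem~\ref{thm:sharp} describes the least uniform ultimate bound for thin layers, given a dwell time and exact measurements. Corollary~\ref{cor:quad} gives an explicit bound under the quadratic hypothesis of \cite{ZF}, with no dwell time and no rate bound.
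\item Theorem~\ref{thm:of} extends the stability result to output feedback for minimum-phase plants. For plants with fewer inputs than states, it gives a lower bound of the same order for all causal controllers.
\end{itemize}

Several ingredients are known. The projection of the unmatched disturbance in ideal sliding is from \cite{Castanos}. Defining solutions as limits under vanishing perturbations follows \cite{SGT08,Johansson}. Measuring an input by its integral is used for linear systems in \cite{Spiky}. Our output-feedback law is a saturated disturbance observer in the spirit of \cite{BackShim,FK08}, and its noise exponent is familiar from robust differentiation \cite{Levant}. Output ISMC for switched systems with dwell time is studied in \cite{Galvan}.

Section~\ref{sec:prel} treats the reset loop and Section~\ref{sec:main} states the main results. Section~\ref{sec:case} works out two examples and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

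\section{Preliminaries}
\label{sec:prel}

\subsection{System Description}
The plant is
\begin{equation}
\dot x=Ax+B(u+d)+w,\qquad u=u_{ff}+u_r+u_{sm},
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $B$ has full column rank. The three parts of $u$ are the feedforward, reset and sliding-mode controls. For a reference $r_s$, put $e_s=r_s-x$, $e=Ce_s$ and $q_r=\dot r_s-Ar_s-Bu_{ff}$. Then
\begin{equation}
\label{eq:error}
\dot e_s=Ae_s-B(u_r+v)+q_r-w,\qquad v=u_{sm}+d.
\end{equation}
The output $e$ may be a vector, and $q_r$ is regarded as a free input. All inputs are bounded and measurable. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for its supremum over time.

A system with state $X$ and input $U$ is \emph{ISS} if $\|X(t)\|\le\beta(\|X(0)\|,t)+\alpha(\|U\|_\infty)$ for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$, along every trajectory and throughout its interval of definition. It is \emph{exponentially ISS} if one can take $\beta(c,t)=Kce^{-\lambda t}$ with $\lambda>0$ and $\alpha$ linear.

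\subsection{Reset Control System}
The reset controller measures $e$ with noise $\nu$:
\begin{equation}
\label{eq:rc}
\dot x_r=A_Rx_r+B_R(e+\nu),\qquad x_r^+=A_\rho x_r,\qquad u_r=C_Rx_r+D_R(e+\nu).
\end{equation}
Its triggering vector is $\zeta=(x_r,e+\nu)$. There are finitely many logic modes $j$, each with nonempty closed cones $\mathcal F_j$ and $\mathcal J_j$. A reset changes the mode by a fixed map $\pi$. Fix $0\le\tau_0\le\tau$.

\begin{defn}
\label{def:rule}
Let $0\le t_1\le t_2\le\cdots$ be the reset instants, finitely many in each bounded interval, with $t_k=\infty$ if there is no $k$th reset. Let $t_0\le0$ and $j_0$ be arbitrary, and put $j_{k+1}=\pi(j_k)$. The \emph{reset rule with tolerance} $\vartheta(t)\ge0$ requires the following, whenever $t_k$ is finite:
\begin{enumerate}[label=(R\arabic*)]
\item $t_{k+1}-t_k\ge\tau$;
\item $\dist(\zeta(t),\mathcal F_{j_k})\le\vartheta(t)$ for almost all $t\in(t_k+\tau_0,t_{k+1})$ in the interval of definition;
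\item $\dist(\zeta,\mathcal J_{j_k})\le\vartheta(t_{k+1})$ just before the $(k+1)$th reset.
\end{enumerate}
States are left-continuous, so the value at time $t$ precedes all resets at $t$. \emph{When $\tau=0$, we always assume that there is one mode and that $A_\rho=\diag(\Gamma,I)$, where $\Gamma$ has spectral radius less than one.}
\end{defn}

The model of \cite{ZF} has one mode, quadratic cones, $\tau>0=\tau_0$, $A_\rho=\diag(\gamma,I)$ with $|\gamma|<1$, and $\nu=0$, $\vartheta=0$. Time regularization \cite{NZT08} is the case $\tau_0=\tau>0$, and two modes give the zero-crossing detector of \cite{BB21}.

With $\chi=(e_s,x_r)$, equations \eqref{eq:error} and \eqref{eq:rc} become
\begin{equation}
\label{eq:chi}
\dot\chi=A_\chi\chi+E_r(q_r-w)+B_cv+N_r\nu,\qquad \chi^+=R\chi,\qquad \zeta=H\chi+(0,\nu),
\end{equation}
where $R=\diag(I_n,A_\rho)$, $H\chi=(x_r,Ce_s)$, $B_c=-E_rB$, and
\[
A_\chi=\begin{bmatrix}A-BD_RC&-BC_R\\ B_RC&A_R\end{bmatrix},\quad
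E_r=\begin{bmatrix}I_n\\0\end{bmatrix},\quad
N_r=\begin{bmatrix}-BD_R\\ B_R\end{bmatrix}.
\]

\begin{defn}
An \emph{$(f,h)$-trajectory} is a solution of $\dot\xi=A_\chi\xi+f$, $\xi^+=R\xi$ on $[0,T]$ or $[0,\infty)$ that obeys the reset rule with $\zeta=H\xi$ and tolerance $h$. A $(0,0)$-trajectory is called \emph{nominal}.
\end{defn}

When $\tau=0$, write $\chi=(a,b)$, where $a$ is the block on which $\Gamma$ acts and $b$ collects the other components. Put $R^\infty=\lim_kR^k$, so that $R^\infty(a,b)=(0,b)$.

\begin{defn}
\label{def:gen}
If $\tau>0$, a \emph{generalized trajectory} is a nominal trajectory on $[0,\infty)$. If $\tau=0$, it is a left-continuous function $\chi=(a,b)$ on $[0,\infty)$, with right limits, such that:
\begin{enumerate}[label=(G\arabic*)]
\item $b$ is locally absolutely continuous, and almost everywhere $\dot b=(A_\chi\chi)_b$ and $H\chi\in\mathcal F$;
\item for each $t$ there is $N\in\{0,1,\dots,\infty\}$ with $\chi(t^+)=R^N\chi(t)$ and $HR^k\chi(t)\in\mathcal J$ for $0\le k<N$;
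\item $\dot\chi=A_\chi\chi$ in a neighborhood of each continuity point of $\chi$ outside the set
\[
\mathcal Z=\{t:\ a(t)=0,\ H\chi(t)\in\mathcal J\}.
\]
\end{enumerate}
\end{defn}

Thus resets may accumulate. Moreover, on $\mathcal Z$ the block $a$ may be \emph{held} at zero by infinitely fast resets while $b$ keeps moving.

\begin{assum}
\label{as:nom}
Every generalized trajectory satisfies $\liminf_{t\to\infty}\|\chi(t)\|=0$.
\end{assum}

\begin{rem}
Assumption~4 of \cite{ZF} asks for $P=P^\top>0$ and $\lambda_0>0$ with
\begin{equation}
\label{eq:lmi}
2\chi^\top PA_\chi\chi\le-\lambda_0\chi^\top P\chi\ \ (H\chi\in\mathcal F),\qquad
\chi^\top R^\top PR\chi\le\chi^\top P\chi\ \ (H\chi\in\mathcal J).
\end{equation}
In the model of \cite{ZF}, this makes $\chi^\top P\chi$ decay exponentially along nominal trajectories, so it implies Assumption~\ref{as:nom}. The converse is false; see Section~\ref{sec:clegg}.
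\end{rem}

The next two lemmas show that generalized trajectories are exactly the limits of slightly perturbed trajectories.

\begin{lem}
\label{lem:comp}
Let $\xi_i$ be $(f_i,h_i)$-trajectories on $[0,T_i]$ with $\xi_i(0)$ bounded and $\|h_i\|_\infty\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $T_i\to\infty$ and $\|f_i\|_\infty\to0$, then a subsequence converges outside a countable set to a generalized trajectory.
\item If $\tau>0$, $T_i=T$, and $f_i\to f$ weakly$^*$ in $L^\infty$, then a subsequence converges at $t=0$ and outside a finite set to an $(f,0)$-trajectory.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:comp}.\end{proof}

\begin{lem}
\label{lem:approx}
For every generalized trajectory $\chi$ and all $T,\eta>0$, there is a $(0,\eta)$-trajectory $\xi$ on $[0,T]$ with $\xi(0)=\chi(0)$ and $\|\xi-\chi\|\le\eta$ on $[0,T]$.
\end{lem}
\begin{proof}See Appendix~\ref{app:approx}.\end{proof}

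\begin{lem}
\label{lem:rob}
Under Assumption~\ref{as:nom}, there are $K_0,\lambda>0$ such that every $(f,h)$-trajectory satisfies
\begin{equation}
\label{eq:rob}
\|\xi(t)\|\le K_0e^{-\lambda t}\|\xi(0)\|+K_0\sup_{0\le t'\le t}e^{-\lambda(t-t')}\bigl(\|f(t')\|+h(t')\bigr).
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:rob}.\end{proof}

For $\tau>0$, Lemma~\ref{lem:rob} is a variant of the results in \cite{NTZ11,GT10}, and its scaling argument is standard. The new case is $\tau=0$.

\section{Input-to-State Stability Analysis of the RC-ISMC System}
\label{sec:main}

\subsection{Integral Sliding Mode Control}
Let $\delta,\rho>0$ and $\varepsilon=\delta/\rho$. Define $\sat_\delta(s)_i=s_i/\max\{\delta,|s_i|\}$ and $\dz_\delta(s)=s-\delta\sat_\delta(s)$. Fix $C_m\in\mathbb R^{m\times n}$ such that $G=C_mB$ is invertible. The ISMC layer measures $e_s$ with noise $\nu_s$:
\begin{equation}
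\label{eq:ismc}
\begin{aligned}
u_{sm}&=G^{-1}\rho\sat_\delta(s),\qquad s=C_m(e_s+\nu_s)+z,\\
\dot z&=-C_m\bigl[q_r+A(e_s+\nu_s)-Bu_r\bigr]-\kappa\dz_\delta(s).
\end{aligned}
\end{equation}
The state $z$ is not reset. For $\kappa=0$ this is the law of \cite{ZF}. A gain $\kappa>0$ adds an anti-windup leakage outside the boundary layer, related to the conditional integrators of \cite{SK05}.

\subsection{Closed-Loop RC-ISMC System}
The closed-loop state is $(\chi,\bar s)$, where $\bar s=C_me_s+z$. The inputs are $d,w,q_r,\nu,\nu_s$ and $\vartheta$. Put
\[
S=B_cG^{-1},\qquad \Pi=I-BG^{-1}C_m,\qquad f_s=Gd+C_m(w+A\nu_s),\qquad \bar f=\|f_s\|_\infty .
\]

\begin{lem}
\label{lem:red}
The variable $\bar s$ does not jump, and
\begin{equation}
\label{eq:sbar}
\dot{\bar s}=-\rho\sat_\delta(s)-\kappa\dz_\delta(s)-f_s,\qquad s=\bar s+C_m\nu_s.
\end{equation}
Moreover, $\xi=\chi+S\bar s$ is an $(f,h)$-trajectory with
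\begin{equation}
\label{eq:fh}
\begin{aligned}
f&=E_r(q_r-\Pi w)-A_\chi S\bar s+N_r\nu-S\bigl(C_mA\nu_s+\kappa\dz_\delta(s)\bigr),\\
h&=\vartheta+\|\nu\|+\|HS\bar s\|.
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

The matched disturbance enters \eqref{eq:fh} only through the sliding variable. This is why no bound on $\dot d$ is needed.

\subsection{Reachability of the Boundary Layer}
\begin{lem}
\label{lem:reach}
Let $\bar\nu=\|C_m\nu_s\|_\infty$. If $\kappa\ge0$ and $\bar f<\rho$, then each component of $\bar s$ satisfies
\begin{equation}
\label{eq:reach}
|\bar s_i(t)|\le e^{-\mu t}\|\bar s(0)\|+\varepsilon\bar f+\bar\nu,\qquad
\mu=\Bigl(\varepsilon+\frac{\|\bar s(0)\|}{\rho-\bar f}\Bigr)^{-1}.
\end{equation}
If $\kappa>0$ and $\kappa_0=\min\{\kappa,1/\varepsilon\}$, then for every $\bar f$,
\begin{equation}
\label{eq:reach2}
|\bar s_i(t)|\le e^{-\kappa_0t}\|\bar s(0)\|+\bar f/\kappa_0+\bar\nu .
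\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

\subsection{Stability Analysis}
\begin{thm}
\label{thm:main}
For the RC-ISMC system \eqref{eq:chi}, \eqref{eq:ismc} with the reset rule of Definition~\ref{def:rule}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{as:nom} holds.
\item For a given $\kappa\ge0$, there are $K,\lambda>0$, independent of $\delta$ and $\rho$, such that every trajectory with $\bar f<\rho$ satisfies
\begin{equation}
\label{eq:main}
\begin{aligned}
\|\chi(t)\|+\|\bar s(t)\|\le{}&Ke^{-\lambda t}\|\chi(0)\|+Ke^{-\min\{\lambda,\mu\}t}\|\bar s(0)\|\\
&+K\Bigl(\|q_r-\Pi w\|_\infty+\frac{\delta}{\rho}\bar f+\|\nu\|_\infty+\|\nu_s\|_\infty+\|\vartheta\|_\infty\Bigr).
\end{aligned}
\end{equation}
\item For all $\delta,\rho,\kappa>0$, the system is exponentially ISS, with no restriction on the size of the inputs.
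\item For some $\delta,\rho,\kappa>0$, the system is ISS.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{rem}
Statement (ii) with $\kappa=0$ concerns the unmodified controller of \cite{ZF}. For that controller, a restriction on the inputs is unavoidable. If $d$ is constant with $|(Gd)_i|>\rho$ for some $i$ and the other inputs vanish, then $|s_i|\to\infty$ by \eqref{eq:sbar}. The ISS assertion of \cite{ZF} must therefore be read within its disturbance bounds, and (iii) fails for $\kappa=0$.
\end{rem}

\subsection{Ultimate Bounds}
In this subsection $\nu$, $\nu_s$ and $\vartheta$ vanish. The inputs range over $\|d\|_\infty\le\Delta$, $\|w\|_\infty\le\Delta_w$ and $\|q_r\|_\infty\le\bar q_r$, where $\Delta>0$. The gains $\kappa\ge0$ and $\rho>\|G\|\Delta+\|C_m\|\Delta_w$ are fixed.

The \emph{least uniform ultimate bound} of a family of trajectories is
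\[
\sup_{c>0}\ \limsup_{t\to\infty}\ \sup\bigl\{\|e_s(t)\|:\ \text{trajectories defined at $t$, with initial norm at most $c$}\bigr\},
\]
where $e_s$ denotes the first $n$ components. We use it for three families:
\begin{itemize}
\item $\mathcal U(\delta)$, for the RC-ISMC system;
\item $\mathcal U_0$, for the ideal sliding motions, that is, the $(E_r(q_r-\Pi w),0)$-trajectories;
\item $g_\ell$, for the $(B_c\dot\sigma,0)$-trajectories with $\sigma$ Lipschitz, $\|\sigma\|\le1$ and $\|\dot\sigma\|\le\ell$.
\end{itemize}
The constant $g=\sup_\ell g_\ell$ depends only on the reset loop.

\begin{thm}
\label{thm:sharp}
Let $\tau>0$ and let Assumption~\ref{as:nom} hold. Then $\mathcal U_0$ and $g$ are finite, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\limsup_{\delta\to0}\mathcal U(\delta)\le\mathcal U_0$. If $\|G^{-1}C_m\|\Delta_w\le\Delta$, then also $\mathcal U(\delta)\ge\mathcal U_0$ for all $\delta$, so that $\mathcal U(\delta)\to\mathcal U_0$.
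\item If $\Delta_w=\bar q_r=0$, then $\mathcal U(\delta)\le g\Delta\delta/\rho$ for all $\delta$, and $\mathcal U(\delta)/\delta\to g\Delta/\rho$ as $\delta\to0$. If $\tau_0>0$, or if the flow sets are the whole space, then $g\ge2\|B\|$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

When a quadratic certificate is available, Lemmas~\ref{lem:red} and~\ref{lem:reach} give explicit constants.

\begin{cor}
\label{cor:quad}
Suppose that there is one mode, $\tau\ge0=\tau_0$, $A_\rho=\diag(\gamma,I)$ with $|\gamma|<1$, and \eqref{eq:lmi} holds. Let $\iota$ be the coordinate vector of the reset state in $\chi$, and put
\begin{gather*}
k_0=\|P^{1/2}S\|,\qquad k_1=\|S^\top PA_\chi P^{-1/2}\|,\qquad k_2=\tfrac{1-\gamma}{1-|\gamma|}\|S^\top P\iota\|,\\
k_3=\|\iota^\top A_\chi P^{-1/2}\|,\qquad k_4=\|\iota^\top P^{-1/2}\|,\qquad \bar p=\|P^{1/2}E_r(q_r-\Pi w)\|_\infty .
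\end{gather*}
Then every trajectory on $[0,\infty)$ satisfies
\begin{equation}
\label{eq:quad}
\limsup_{t\to\infty}\|P^{1/2}\chi(t)\|\le\frac{2\bar p}{\lambda_0}
+\Bigl(\frac{2(k_1+k_2k_3)}{\lambda_0}+3k_0+k_2k_4\Bigr)\frac{\delta}{\rho}\bar f .
\end{equation}
\end{cor}
\begin{proof}See Appendix~\ref{app:quad}.\end{proof}

\begin{rem}
Let $m=1$, $\alpha_1=\|P^{1/2}E_r\|\bar q_r$, $\alpha_2=\|P^{1/2}E_r\|\Delta_w$ and $\alpha_3=k_0\|C_m\|\Delta_w$. Up to the common factor $\lambda_{\min}(P)^{-1/2}$, the bound of \cite[Remark~9]{ZF} for $\delta\to0$ is $(4/\lambda_0)(\sum\alpha_i^2)^{1/2}$. Since $\bar p\le\sum\alpha_i$, the limit of \eqref{eq:quad} is at most $\sqrt3/2$ times this value. It is zero whenever $q_r=\Pi w$.
\end{rem}

\subsection{Output Feedback}
Suppose now that only $e+\nu$ is measured. The Laplace variable is denoted by $p$.

\begin{assum}
\label{as:mp}
The plant is minimum phase: $\left[\begin{smallmatrix}pI-A&B\\ C&0\end{smallmatrix}\right]$ has rank $n+m$ whenever $\operatorname{Re}p\ge0$.
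\end{assum}

Then $(A,C)$ is detectable. Choose $L$ such that $A-LC$ is Hurwitz, and put $\Phi=(pI-A+LC)^{-1}$. The matrix $C\Phi B$ is strictly proper and has rank $m$ for $\operatorname{Re}p\ge0$. Its Smith form over the ring of proper stable rational functions \cite{Vidyasagar} is therefore
\begin{equation}
\label{eq:smith}
C\Phi B=U_1\begin{bmatrix}\diag\bigl((p+1)^{-r_i}\bigr)\\0\end{bmatrix}U_2,\qquad r_i\ge1,
\end{equation}
where $U_1$, $U_2$ and their inverses are proper and stable. Let $r=\max_ir_i$; for a scalar plant this is the relative degree. Put
\[
W=U_2^{-1}\begin{bmatrix}\diag\bigl((p+1)^{r_i}\bigr)&0\end{bmatrix}U_1^{-1},\qquad Q_\varepsilon=(1+\varepsilon p)^{-r}.
\]
Then $WC\Phi B=I$, and $Q_\varepsilon W$ is proper and stable. Using a Hurwitz realization of this filter, replace \eqref{eq:ismc} by
\begin{equation}
\label{eq:of}
\begin{aligned}
u_{sm}&=\rho\sat_\delta(s),\qquad s=\varepsilon Q_\varepsilon W\,(e+\nu-C\hat e),\\
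\dot{\hat e}&=A\hat e-B(u_r+u_{sm})+L(e+\nu-C\hat e).
\end{aligned}
\end{equation}

\begin{thm}
\label{thm:of}
Under Assumptions~\ref{as:nom} and~\ref{as:mp}, the system \eqref{eq:chi}, \eqref{eq:of} is exponentially ISS for all $\delta,\rho>0$.

Further, fix $\rho>\Delta>0$ and let $q_r=0$ and $\vartheta=0$. Call the inputs admissible if $\|d\|_\infty\le\Delta$, $\|w\|_\infty\le\Delta_w$ and $\|\nu\|_\infty\le\Delta_\nu$, and put
\[
\varepsilon_*=\Delta_\nu^{1/r}+\Delta_w^{1/\max\{r-1,1\}} .
\]
There are $c,K_1,K_2>0$ such that the following hold whenever $0<\varepsilon_*\le c$.
\begin{enumerate}[label=(\roman*)]
\item With $\delta=\rho\varepsilon_*/c$, every trajectory on $[0,\infty)$ with admissible inputs satisfies $\limsup_{t\to\infty}\|\chi(t)\|\le K_1\varepsilon_*$.
\item Let $m<n$. Consider any causal map from $e+\nu$ to $u-u_{ff}$ for which the closed loop has unique solutions on $[0,\infty)$. Then some initial plant state and admissible inputs give $\limsup_{t\to\infty}\|e_s(t)\|\ge K_2\varepsilon_*$.
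\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:of}.\end{proof}

\section{Case Studies}
\label{sec:case}

\subsection{A Loop Without a Quadratic Certificate}
\label{sec:clegg}
Consider the classical loop of an integrator and a Clegg integrator (see, e.g., \cite{NZT08}):
\[
\dot e=-x_r,\quad \dot x_r=e,\quad x_r^+=0,\qquad \mathcal F=\{ex_r\ge0\},\quad\mathcal J=\{ex_r\le0\}.
\]
The flow inequality in \eqref{eq:lmi} requires $P_{12}<0$ at $\chi=(1,0)$ and $P_{12}>0$ at $\chi=(0,1)$. Hence the theorem of \cite{ZF} does not apply.

Let $0<\tau<\pi/2$. A nonzero nominal trajectory on $[0,\infty)$ rotates at unit speed, so it must reset. If it is still nonzero, it then crosses a quadrant of $\mathcal F$ and must reset at $e=0$, which sends it to the origin. Assumption~\ref{as:nom} holds, and Theorem~\ref{thm:main} applies.

For $\tau=0$, the held motion $\chi\equiv(1,0)$ is a generalized trajectory. By Theorem~\ref{thm:main}, the loop is then not ISS with respect to triggering errors. The condition thus detects when a dwell time is really needed.

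\subsection{The Mass-Spring-Damper Example}
The example of \cite[Section~IV]{ZF} has $\mathcal F=\mathbb R^2$, $\mathcal J=\{e=0\}$, $\gamma=0$, $B=[0\ \,1]^\top$, $C=[1\ \,0]$, $C_m=[2\ \,1]$, $q_r=0$, $\Delta=5$, $\Delta_w=0.5$, $\rho=6.5$ and $\delta=0.01$. Its flow matrix and certificate are
\[
A_\chi=\begin{bmatrix}0&1&0\\-12&-1&-15\\1&0&-2\end{bmatrix},\qquad
P=\begin{bmatrix}1.6787&0.0922&0.9217\\0.0922&0.1260&0\\0.9217&0&4.7427\end{bmatrix}.
\]
With these rounded entries, \eqref{eq:lmi} holds for $\lambda_0=0.13$, and $\lambda_{\min}(P)>0.119$. Since $\Pi w=(w_1,-2w_1)$, we obtain $\bar p<0.674$. Also $k_0<0.355$, $k_1<1.29$, $k_2=0$ and $\delta\bar f/\rho<0.0095$. Corollary~\ref{cor:quad} gives
\[
\limsup_{t\to\infty}\|e_s(t)\|<30.7
\]
for every measurable $d$ with $|d|\le5$, with no dwell time. The bound in \cite{ZF} is $67.6$, for a rate-limited $d$. If $w=0$, our bound drops below $0.47$.

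No bound below $12.7$ is valid over this disturbance class. Indeed, this model permits resets but does not force them. Take $w=(0.5\sin3.7t,0)$, $d=-2w_1$, $s\equiv0$ and no resets. The transfer function from $w_1$ to $e_{s2}$ is $(2p^2+16p+39)/(p^3+3p^2+14p+39)$, and its modulus at $p=3.7\mathrm i$ exceeds $25.4$.

This loop satisfies Assumption~\ref{as:nom} even for $\tau=0$. Along a $(0,\eta)$-trajectory, a reset raises $V=\chi^\top P\chi$ by at most $2\eta|x_r|$. The sum of $|x_r|$ over the resets in $[0,T]$ is at most $|x_r(0)|+\int_0^T|\dot x_r|$. Letting $\eta\to0$ in Lemma~\ref{lem:approx} gives $V(T)\le e^{-\lambda_0T}V(0)$ along generalized trajectories.

\section{Conclusion}
\label{sec:conc}
Robust stability of the RC-ISMC system is decided by the generalized trajectories of the reset loop alone. Quadratic certificates and disturbance rate bounds are unnecessary. For resets that contract a block of states, the same criterion decides whether the dwell time can be dropped.

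The analysis assumes a known plant model. The constants of Theorems~\ref{thm:main} and~\ref{thm:sharp} are not given in closed form, and Theorem~\ref{thm:of} is optimal only up to a constant factor. Computing these constants, and testing Assumption~\ref{as:nom} algorithmically, are left open.

\appendix

\subsection{Proof of Lemma~\ref{lem:comp}}
\label{app:comp}
\begin{proof}
\textit{Step 1: Growth bound.}
For each $T$ there is $K_T$ such that every solution of $\dot\xi=A_\chi\xi+f$, $\xi^+=R\xi$ whose reset instants obey (R1) satisfies
\begin{equation}
\label{eq:growth}
\|\xi\|\le K_T\bigl(\|\xi(0)\|+\|f\|_\infty\bigr)\quad\text{on }[0,T].
\end{equation}
This includes the values between simultaneous resets. If $\tau>0$, the bound holds because there are at most $1+T/\tau$ resets. If $\tau=0$, choose a norm with $|\Gamma a|_*\le\bar\gamma|a|_*$ and $\bar\gamma<1$. Resets do not increase the norm $|a|_*+\|b\|$, so Gronwall's inequality applies.

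\textit{Step 2: The case $\tau>0$.}
Replacing $t_0^i$ by $\max\{t_0^i,-\tau\}$ preserves the reset rule. Pass to a diagonal subsequence along which the initial mode is constant, $\xi_i(0)$ converges, and $t_k^i\to t_k\in[-\tau,\infty]$ for each $k$. The limits obey (R1). In case (ii), discard the limits $t_k\ge T$.

Let $\xi$ be the solution with the limiting initial state, input and reset instants. Variation of constants and induction on $k$ give $\xi_i(t_k^i)\to\xi(t_k)$ at each reset, and $\xi_i(t)\to\xi(t)$ except at the limits of reset instants. Since the cones are closed, (R2) and (R3) hold for $\xi$ with zero tolerance. This proves (ii), and also (i) for $\tau>0$.

\textit{Step 3: Existence of a limit for $\tau=0$.}
Fix $T$. By \eqref{eq:growth}, $|\dot a_i|_*+\|\dot b_i\|\le M$ during flows on $[0,T]$, with $M$ independent of $i$. A reset lowers $|a_i|_*$ by at least $(1-\bar\gamma)|a_i|_*$ and moves $a_i$ by at most $2|a_i|_*$. Hence the sizes of all jumps in $[0,T]$ sum to at most $2(|a_i(0)|_*+MT)/(1-\bar\gamma)$.

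The $\xi_i$ thus have uniformly bounded variation on bounded intervals. By Helly's theorem, a subsequence converges pointwise on $[0,\infty)$ to a function $\xi$ of locally bounded variation. Put $\chi(0)=\xi(0)$ and $\chi(t)=\xi(t^-)$ for $t>0$. Then $\chi=\xi$ outside a countable set. Dominated convergence and closedness of $\mathcal F$ give (G1).

\textit{Step 4: Property (G2).}
Fix $t$; if $t=0$, read $t-\eta_i$ as $0$ below. Choose a further subsequence and numbers $\eta_i\downarrow0$ such that $\xi_i(t-\eta_i)\to\chi(t)$ and $\xi_i(t+\eta_i)\to\chi(t^+)$. This is done by first fixing each window and then taking the index large. Let $N_i$ count the resets of $\xi_i$ in $[t-\eta_i,t+\eta_i)$. We may assume $N_i\to N\in\{0,1,\dots,\infty\}$.

The map $R$ is nonexpansive in the norm of Step~1. So any state in the window that follows exactly $k$ of these resets differs from $R^k\xi_i(t-\eta_i)$ by at most $2M\eta_i$ in that norm. Passing to the limit gives $HR^k\chi(t)\in\mathcal J$ for $k<N$, and $\chi(t^+)=R^N\chi(t)$.

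\textit{Step 5: Property (G3).}
Let $\chi$ be continuous at $t$. Suppose that every neighborhood of $t$ contains resets of infinitely many $\xi_i$. Then Step~4 can be carried out with $N_i\ge1$. It gives $H\chi(t)\in\mathcal J$ and $\chi(t)=R^N\chi(t)$ with $N\ge1$. This forces $a(t)=0$, so $t\in\mathcal Z$.

If $t\notin\mathcal Z$, some neighborhood of $t$ is therefore free of resets for all large $i$. On it, the limit solves $\dot\chi=A_\chi\chi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}
\begin{proof}
For $\tau>0$, take $\xi=\chi$. Let $\tau=0$. It suffices to achieve tolerance and error $O(\eta)$, with constants independent of $\eta$.

\textit{Step 1: Large and small resets.}
Since $\chi$ has one-sided limits, it is bounded on $[0,T]$. Choose $M>0$ with $|(A_\chi\chi)_a|_*\le M$ there. By (G2), each discontinuity splits into elementary resets $R^k\chi(t)\mapsto R^{k+1}\chi(t)$. Call such a reset \emph{large} if $|a|_*>\eta$ just before it, and \emph{small} otherwise.

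A discontinuity that contains a large reset has size at least $(1-\bar\gamma)\eta$ and contains only finitely many large resets. So there are finitely many large resets in $[0,T]$. By (G3), as long as $|a|_*>\eta$, the trajectory flows apart from finitely many contracting jumps. Consequently,
\begin{equation}
\label{eq:onesided}
|a(t^+)|_*\le\eta\quad\Longrightarrow\quad|a(t')|_*\le\eta+M(t'-t)\quad(t<t'\le T).
\end{equation}

Let $\mathcal E$ be the set of times that belong to $\mathcal Z$ or carry a small reset. For $t\in\mathcal E$,
\begin{equation}
\label{eq:E}
|a(t^+)|_*\le\eta,\qquad \dist\bigl(H(0,b(t)),\mathcal J\bigr)=O(\eta).
\end{equation}
On an interval disjoint from $\mathcal E$, $\chi$ flows apart from finitely many large resets.

\textit{Step 2: A finite reset schedule.}
Divide $[0,T)$ into finitely many cells, closed on the left and open on the right, of length at most $\eta/M$. Define $\tilde a$ by $\tilde a(0)=a(0)$ and $\dot{\tilde a}=(A_\chi\chi)_a$, with the following resets. Apply $\Gamma$ at each large reset of $\chi$. In each cell that meets $\mathcal E$, also choose one time of $\mathcal E$. At that time, after the large resets, apply $\Gamma$ finitely many more times, until $|\tilde a|_*\le\eta$.

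We claim that $|\tilde a-a|_*\le4\eta$ at the left end of each cell, and that $|\tilde a-a|_*\le8\eta$ throughout. Argue by induction over the cells. In a cell disjoint from $\mathcal E$, the difference is constant during flows and is multiplied by $\Gamma$ at resets, so its norm does not grow.

In any other cell, let $t_*$ be the infimum of the times of $\mathcal E$ in that cell. The difference stays at most $4\eta$ until the large resets at $t_*$ have been executed. At that stage $|a|_*\le\eta$: this is clear if $t_*\in\mathcal E$, and otherwise follows from \eqref{eq:E} by taking a right limit. Hence $|\tilde a|_*\le5\eta$ at that stage. In the rest of the cell, $|\tilde a|_*\le6\eta$, and $|a|_*\le2\eta$ by \eqref{eq:onesided}. Because of the additional resets, $|\tilde a|_*\le2\eta$ at the right end. This proves the claim.

\textit{Step 3: Removing the flow error.}
The copied resets occur within $O(\eta)$ of $\mathcal J$ by the bounds of Step~2. The additional ones do so by \eqref{eq:E}. Thus $(\tilde a,b)$ is an $(f,h)$-trajectory with $f=A_\chi(a-\tilde a,0)=O(\eta)$ and $h=O(\eta)$.

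Let $\xi$ have the same initial state and reset instants, but zero input. By linearity and \eqref{eq:growth}, $\xi-(\tilde a,b)=O(\eta)$. So $\xi$ is the required trajectory.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rob}}
\label{app:rob}
\begin{proof}
\textit{Step 1: Uniform contraction.}
There are $T\ge1$ and $\theta\in(0,1]$ with the following property. Every $(f,h)$-trajectory on $[0,T]$ with $\|\xi(0)\|\le1$ and $\|f\|+h\le\theta$ has $\|\xi(t)\|\le1/2$ for some $t\in[1,T]$.

Otherwise, take counterexamples with $T=i$ and $\theta=1/i$. Lemma~\ref{lem:comp}(i) and left-continuity yield a generalized trajectory with $\|\chi\|\ge1/2$ on $(1,\infty)$. This contradicts Assumption~\ref{as:nom}.

\textit{Step 2: Iteration.}
Put $\lambda=(\ln2)/T$. Fix $t$, and take any $c$ larger than both $\|\xi(0)\|$ and $\theta^{-1}\sup_{t'\le t}e^{\lambda t'}(\|f(t')\|+h(t'))$. Suppose that $\|\xi(t_*)\|\le ce^{-\lambda t_*}$ for some $t_*\le t$, as is the case for $t_*=0$.

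Shift time by $t_*$ and divide $\xi$, $f$ and $h$ by $ce^{-\lambda t_*}$. Because the sets are cones, the result is again a trajectory. Its initial norm is at most $1$, and $\|f\|+h\le\theta$ up to time $t-t_*$.

If $t_*+T\le t$, Step~1 gives $t'\in[t_*+1,t_*+T]$ with $\|\xi(t')\|\le\frac12ce^{-\lambda t_*}\le ce^{-\lambda t'}$, and we replace $t_*$ by $t'$. After finitely many steps, $t-t_*<T$. Then \eqref{eq:growth} gives $\|\xi(t)\|\le2K_Tce^{-\lambda t_*}\le4K_Tce^{-\lambda t}$. Taking the infimum over $c$ proves \eqref{eq:rob} with $K_0=4K_T/\theta$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:red} and~\ref{lem:reach}}
\label{app:red}
\begin{proof}[Proof of Lemma~\ref{lem:red}]
Neither $e_s$ nor $z$ jumps. By \eqref{eq:error} and \eqref{eq:ismc},
\[
\dot{\bar s}=-Gv-C_m(w+A\nu_s)-\kappa\dz_\delta(s),
\]
which is \eqref{eq:sbar}. Multiply this by $S$ and add \eqref{eq:chi}. The terms in $v$ cancel because $SG=B_c$. Since $E_r+SC_m=E_r\Pi$, we get $\dot\xi=A_\chi\xi+f$. Since $RS=S$, we have $\xi^+=R\xi$. Finally, $\zeta=H\xi-HS\bar s+(0,\nu)$, which gives the tolerance $h$.
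\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Put $y=|\bar s_i|-\varepsilon\bar f-\bar\nu$. While $y>0$, the component $s_i$ has the sign of $\bar s_i$, and $|s_i|\ge\varepsilon\bar f+y$. By \eqref{eq:sbar}, almost everywhere on this set,
\[
\dot y\le\bar f-\min\{\rho,\bar f+y/\varepsilon\}=-\min\{\rho-\bar f,\ y/\varepsilon\}.
\]
In particular $y\le\|\bar s(0)\|$, so the last minimum is at least $\mu y$. This gives \eqref{eq:reach}.

For \eqref{eq:reach2}, note that $\rho\sat_\delta(c)+\kappa\dz_\delta(c)\ge\kappa_0c$ for $c\ge0$. Hence $y=|\bar s_i|-\bar f/\kappa_0-\bar\nu$ satisfies $\dot y\le-\kappa_0y$ while $y>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
\textit{Step 1: (i) implies (ii).}
Since $\varepsilon\bar f<\delta$, estimate \eqref{eq:reach} gives $|\dz_\delta(s)_i|\le e^{-\mu t}\|\bar s(0)\|+2\bar\nu$. By \eqref{eq:fh}, there is $k$, independent of $\delta$ and $\rho$, with
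\[
\|f(t)\|+h(t)\le k\bigl(e^{-\mu t}\|\bar s(0)\|+\|q_r-\Pi w\|_\infty+\varepsilon\bar f+\|\nu\|_\infty+\|\nu_s\|_\infty+\|\vartheta\|_\infty\bigr).
\]
Insert this in \eqref{eq:rob} and use $e^{-\lambda(t-t')}e^{-\mu t'}\le e^{-\min\{\lambda,\mu\}t}$. Since $\chi=\xi-S\bar s$, another use of \eqref{eq:reach} gives \eqref{eq:main}.

\textit{Step 2: (i) implies (iii), and (iii) implies (iv).}
Repeat Step~1, using \eqref{eq:reach2} and $\|\dz_\delta(s)\|\le\|s\|$. This gives exponential ISS with rate $\min\{\lambda,\kappa_0\}$. The second implication is immediate.

\textit{Step 3: Each of (ii) and (iv) implies (i).}
Let $\chi$ be a generalized trajectory, and let $\xi$ be given by Lemma~\ref{lem:approx}. Then $(\xi,0)$ is a closed-loop trajectory with $\vartheta\equiv\eta$ and all other inputs zero. Either hypothesis gives $\|\xi(T)\|\le\beta(\|\chi(0)\|,T)+\alpha(\eta)$ for fixed $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$. Letting $\eta\to0$ gives $\|\chi(T)\|\le\beta(\|\chi(0)\|,T)$ for every $T$. Hence $\chi(T)\to0$.
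\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
\begin{proof}
Lemma~\ref{lem:rob} shows that $\mathcal U_0<\infty$. If $\chi$ is a $(B_c\dot\sigma,0)$-trajectory with $\|\sigma\|\le1$, then $\chi-B_c\sigma$ is an $(A_\chi B_c\sigma,\|HB_c\|)$-trajectory. So the same lemma bounds $g_\ell$ independently of $\ell$.

\textit{Step 1: Upper bound in (i).}
Take $\delta_i\to0$ with $\mathcal U(\delta_i)\to\mathcal U_*:=\limsup_{\delta\to0}\mathcal U(\delta)$. By \eqref{eq:reach} and \eqref{eq:main}, trajectories eventually lie in the boundary layer and satisfy $\|\chi\|\le c_0$, with $c_0$ independent of $i$. For each $i$, the time needed is uniform over bounded sets of initial states.

Fix $T$. Choose a trajectory for $\delta_i$ and a time $T_i$ such that $\|e_s(T_i)\|\ge\mathcal U(\delta_i)-1/i$ and both properties hold on $[T_i-T,T_i]$. Shift this window to $[0,T]$. By Lemma~\ref{lem:red}, $\chi_i+Ss_i$ is an $(f_i,h_i)$-trajectory with
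\[
f_i=E_r(q_{r,i}-\Pi w_i)+O(\delta_i),\qquad h_i=O(\delta_i).
\]
Along a subsequence, $q_{r,i}$ and $w_i$ converge weakly$^*$ to inputs with the same bounds. Lemma~\ref{lem:comp}(ii) yields an ideal sliding motion with initial norm at most $c_0$. The first $n$ components are uniformly Lipschitz, so they also converge at $T$. The limit therefore has $\|e_s(T)\|\ge\mathcal U_*$. Since $T$ is arbitrary, $\mathcal U_0\ge\mathcal U_*$.

\textit{Step 2: Lower bound in (i).}
Given an ideal sliding motion, set $d=-G^{-1}C_mw$, which satisfies $\|d\|_\infty\le\Delta$. Then $s\equiv0$ solves \eqref{eq:sbar}, and the motion is a closed-loop trajectory.

\textit{Step 3: Upper bound in (ii).}
Inside the layer, $\sigma=-G^{-1}s/(\varepsilon\Delta)$ satisfies
\[
\varepsilon\dot\sigma=-\sigma+d/\Delta,\qquad v=\varepsilon\Delta\dot\sigma .
\]
Let $c>1$. After a time that is uniform over bounded sets of initial states, $s$ is in the layer, $\|\sigma\|\le c$ and $\|\dot\sigma\|\le2c/\varepsilon$. From then on, $\chi/(c\varepsilon\Delta)$ belongs to the family that defines $g_{2/\varepsilon}$. Hence $\mathcal U(\delta)\le c\varepsilon\Delta g$, and we let $c\downarrow1$.

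\textit{Step 4: Lower bound in (ii).}
Let $(\hat\chi,\sigma)$ belong to the family that defines $g_\ell$. Put $c=1/(1+\varepsilon\ell)$ and
\[
\chi=c\varepsilon\Delta\hat\chi,\qquad s=-c\varepsilon\Delta G\sigma,\qquad d=c\Delta(\sigma+\varepsilon\dot\sigma).
\]
Then $\|d\|\le\Delta$ and $\|s\|<\delta$. So $u_{sm}=-c\Delta\sigma$, $v=c\varepsilon\Delta\dot\sigma$ and $\dot s=-Gv$, which shows that $(\chi,s)$ is a closed-loop trajectory. Thus $\mathcal U(\delta)\ge\varepsilon\Delta g_\ell/(1+\varepsilon\ell)$. Divide by $\delta$, let $\delta\to0$, and take the supremum over $\ell$.

Finally, choose a unit vector $\sigma_0$ with $\|B\sigma_0\|=\|B\|$. Keep $\chi=0$ and $\sigma=-\sigma_0$ until an arbitrary time, and reset at that time. Then move $\sigma$ linearly to $\sigma_0$ in time $2/\ell$. Under either stated condition, the reset rule allows this for large $\ell$. The final state tends to $2B_c\sigma_0$ as $\ell\to\infty$, so $g\ge2\|B\|$.
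\end{proof}

\subsection{Proof of Corollary~\ref{cor:quad}}
\label{app:quad}
\begin{proof}
By \eqref{eq:reach}, $s$ eventually stays in the layer, where $\dot s=-s/\varepsilon-f_s$. Fix $\beta>\varepsilon\bar f$. Then eventually $\|s\|\le\beta$, and we consider only such times. Put $X=\|P^{1/2}\chi\|$, $a=\iota^\top\chi$ and
\[
V=\|P^{1/2}(\chi+Ss)\|^2+2k_2\beta|a| .
\]
Since $|a|\le k_4X$,
\begin{equation}
\label{eq:VX}
X-k_0\beta\le\sqrt V\le X+(k_0+k_2k_4)\beta .
\end{equation}

\textit{Step 1: Resets.}
We have $R\chi=\chi-(1-\gamma)a\iota$. By \eqref{eq:lmi}, the first term of $V$ increases by at most $2(1-\gamma)\|S^\top P\iota\|\beta|a|$. The second term decreases by exactly this amount. So resets do not increase $V$.

\textit{Step 2: Flows.}
By Lemma~\ref{lem:red}, $\frac{d}{dt}(\chi+Ss)=A_\chi\chi+E_r(q_r-\Pi w)$. Also $|\dot a|\le k_3X$. With $Y=2\bigl(\bar p+(k_1+k_2k_3)\beta\bigr)/\lambda_0$, we obtain almost everywhere
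\[
\dot V\le-\lambda_0X^2+2(k_1+k_2k_3)\beta X+2(X+k_0\beta)\bar p\le-\lambda_0\bigl[X(X-Y)-Yk_0\beta\bigr].
\]
Let $\eta>0$. If $\sqrt V\ge Y+(2k_0+k_2k_4)\beta+\eta$, then $X\ge Y+k_0\beta+\eta$ by \eqref{eq:VX}, and so $\dot V\le-\lambda_0\eta^2$. Together with Step~1, this gives $\limsup\sqrt V\le Y+(2k_0+k_2k_4)\beta$. Apply \eqref{eq:VX} again and let $\beta\downarrow\varepsilon\bar f$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:of}}
\label{app:of}
\begin{proof}
\textit{Step 1: Exponential ISS.}
The error $\tilde e=e_s-\hat e$ satisfies
\[
\dot{\tilde e}=(A-LC)\tilde e-Bd+q_r-w-L\nu .
\]
So $\tilde e$ and the filter state form a Hurwitz linear system driven only by the inputs, with output $s$. By \eqref{eq:chi}, $\chi$ is an $(f,h)$-trajectory with $f=E_r(q_r-w)+B_c(u_{sm}+d)+N_r\nu$ and $h=\vartheta+\|\nu\|$. Since $\|u_{sm}\|\le\|s\|/\varepsilon$, Lemma~\ref{lem:rob} gives exponential ISS.

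\textit{Step 2: Filter gains.}
The gain of a proper stable filter means its $L^\infty$-induced norm. It is invariant under $p\mapsto\varepsilon p$. The upper limit of the output norm is at most the gain times the upper limit of the input norm. For $\varepsilon\le1$ we use three facts.
\begin{itemize}
\item $Q_\varepsilon$ has gain $1$, because its impulse response is a probability density.
\item If $Y$ is a fixed stable rational matrix with $Y=O(|p|^j)$ at infinity and $0\le j\le r$, then $Q_\varepsilon Y$ has gain $O(\varepsilon^{-j})$. To see this, split off the polynomial part of $Y$ and use $p^iQ_\varepsilon=\varepsilon^{-i}(\varepsilon p)^iQ_\varepsilon$.
\item $(1-Q_\varepsilon)\Phi B=\varepsilon\,\frac{1-Q_\varepsilon}{\varepsilon p}\,p\Phi B$ has gain $O(\varepsilon)$.
\end{itemize}
Below, $k$ denotes constants independent of $\varepsilon$, $c$, $\Delta_w$ and $\Delta_\nu$, and $o(1)$ denotes bounded signals that tend to zero.

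\textit{Step 3: Entry into the layer.}
Let $c\le1$ and $\varepsilon=\varepsilon_*/c\le1$. Then
\begin{equation}
\label{eq:small}
\Delta_\nu\le c\varepsilon^r,\qquad\Delta_w\le c\varepsilon^{\max\{r-1,1\}} .
\end{equation}
Put $\nu_0=-C\Phi w+(I-C\Phi L)\nu$. By Step~1 and $WC\Phi B=I$,
\[
s/\varepsilon=-Q_\varepsilon d+Q_\varepsilon W\nu_0+o(1).
\]
Hence $\limsup\|s\|/\varepsilon\le\Delta+k(\varepsilon^{1-r}\Delta_w+\varepsilon^{-r}\Delta_\nu)\le\Delta+2kc$. Choose $c$ so that this is less than $\rho$. Then eventually $u_{sm}=s/\varepsilon$, and
\[
v=(1-Q_\varepsilon)d+Q_\varepsilon W\nu_0+o(1).
\]

\textit{Step 4: Proof of (i).}
Define $\psi$ by $\dot\psi=(A-LC)\psi-Bv-w-L\nu$ and $\psi(0)=0$. Then
\[
\psi=-(1-Q_\varepsilon)\Phi Bd-Q_\varepsilon\Phi BW\nu_0-\Phi(w+L\nu)+o(1).
\]
Step~2 and \eqref{eq:small} give
\[
\limsup\|\psi\|\le k\bigl(\varepsilon\Delta+\varepsilon^{-\max\{r-2,0\}}\Delta_w+\varepsilon^{1-r}\Delta_\nu\bigr)=O(\varepsilon).
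\]
Put $\sigma=C\psi+\nu$. Since $A_\chi E_r=E_rA+N_rC$ and $RE_r=E_r$, the signal $\chi-E_r\psi$ is an $\bigl((E_rL+N_r)\sigma,\|\sigma\|\bigr)$-trajectory. Lemma~\ref{lem:rob} now gives $\limsup\|\chi\|=O(\varepsilon)$, which proves (i).

\textit{Step 5: Lower bound due to noise.}
We have $C\Phi B=(I-C\Phi L)\,C(pI-A)^{-1}B$, and the first factor tends to $I$ at infinity. By \eqref{eq:smith}, for each large $\omega$ there is therefore a unit vector $d_\omega\in\mathbb C^m$ such that $x_\omega=-(\mathrm i\omega I-A)^{-1}Bd_\omega$ satisfies $\|Cx_\omega\|\le k\omega^{-r}$. Since $B$ is injective, also $\|x_\omega\|\ge1/(k\omega)$.

The signals $X=\Delta\operatorname{Re}(x_\omega e^{\mathrm i\omega t})$ and $D=\Delta\operatorname{Re}(d_\omega e^{\mathrm i\omega t})$ satisfy $\dot X=AX-BD$. For small $\Delta_\nu>0$, take $\omega=(k\Delta/\Delta_\nu)^{1/r}$. Then the two sets of data
\[
(e_s(0),d,w,\nu)=\pm(X(0),D,0,-CX)
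\]
are admissible. Let $e_s^0$ be the closed-loop solution for zero data. The functions $e_s^0\pm X$ produce the same measurement as $e_s^0$, and hence the same control. So they are the solutions for these data. One of them satisfies
\[
\limsup\|e_s\|\ge\|X\|_\infty\ge\Delta\|x_\omega\|/\sqrt2,
\]
which is at least a constant times $\Delta_\nu^{1/r}$.

\textit{Step 6: Lower bound due to $w$.}
Let $\Delta_w>0$ be small. If $r\ge2$, replace $x_\omega$ by its orthogonal projection onto $\ker C$. This changes it by $O(\omega^{-r})=o(1/\omega)$. Now $CX=0$ and $\dot X=AX-BD-w$, where $\|w\|_\infty\le k\omega^{1-r}$. Take $\omega=(k/\Delta_w)^{1/(r-1)}$ and the data $\pm(X(0),D,w,0)$. The argument of Step~5 gives a lower bound of order $\Delta_w^{1/(r-1)}$.

If $r=1$, use $m<n$ to choose a unit vector $y$ with $y^\top B=0$, and take $w\equiv\Delta_wy$. Then $\frac{d}{dt}y^\top e_s=y^\top Ae_s-\Delta_w$ for every control. Either $e_s$ is unbounded, or averaging over time gives $\Delta_w\le\|A\|\limsup\|e_s\|$.

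The larger of the bounds from Steps~5 and~6 is at least a constant times $\varepsilon_*$. Finally, $c$ can be chosen in Step~3 small enough that the frequencies used above are large. This proves (ii).
\end{proof}

\end{document}
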